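# The Exact Bernstein Exponent for Geometrically β-Mixing Observations and Applications to Learning Theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a factor $1+o(1)$ in the exponent, the largest possible deviation probability for a sum of $m$ bounded stationary observations with a given variance bound and mixing coefficients $\beta(k)\le\gamma\rho^k$. The exponent is a Legendre transform of Bennett type, truncated at an explicit critical slope. We also prove a Bernstein inequality in which both constants are asymptotically best possible. In particular, the effective number of observations in the inequality of Zou, Tang, Li and Xu, which is of order $\sqrt m$, can be raised to $(2/3+o(1))\,m\ln(1/\rho)/\log_2m$ and no further. As an application, we find the worst-case failure exponent of empirical risk minimization (ERM).

**Keywords:** Bernstein inequality, β-mixing, sharp constant, large deviations, empirical risk minimization.

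**AMS Subject Classification:** 60E15, 60F10, 68T01.

## §1. Introduction

Concentration inequalities say how many observations are needed before an average can be trusted. For independent observations the classical inequalities have the right constants, whereas under mixing most available bounds lose both constants and logarithms. Consider a stationary sequence with $\beta(k)\le\gamma\rho^k$ and a function $\xi$ with mean $\mu$, variance $\sigma^2$ and $|\xi-\mu|\le B$. Following Modha and Masry (1996), Zou et al. (2014, Theorem 3.1) proved that

$$\mathsf P\Big\{\Big|\frac1m\sum_{i=1}^m\xi(z_i)-\mu\Big|\ge\varepsilon\Big\}\le2(1+\gamma e^{-2})\exp\Big\{\frac{-\varepsilon^2m^{(\beta)}}{2(\sigma^2+\varepsilon B/3)}\Big\},\tag{1.1}$$

where $m^{(\beta)}\sim(\lambda m/8)^{1/2}$ and $\lambda=\ln(1/\rho)$.

Much stronger bounds are known. The closest work is that of Merlevède et al. (2009). Under geometric strong mixing, they obtained the exponents

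$$\frac{cx^2}{mv^2+B^2+Bx(\ln m)^2},\qquad\frac{cx^2}{mB^2+Bx\ln m\ln\ln m},\qquad\frac{cx^2}{mB^2\ln m+Bx}$$

for a deviation $x$ of the sum, where $v^2$ is the sum of the absolute covariances. Banna et al. (2016) proved a matrix version for β-mixing sequences with the factor $(\ln m)^2$, and this factor still appears in recent applications (see Martin et al., 2026). Hang and Steinwart (2017) obtained an effective number of observations of order $m/(\ln m)^2$ for the different class of exponentially $\mathcal C$-mixing processes. For geometrically ergodic Markov chains, Adamczak (2008) obtained a single factor $\ln m$ by regeneration and showed that it is needed.

These results do not identify the true exponent. We do so here, including its leading constant, with no Markov assumption. First, the exponent in (1.1) can be replaced by

$$(1-o(1))\,\frac{\lambda m\varepsilon^2}{2\sigma^2\ln m+B\varepsilon\log_2m},$$

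uniformly in $\sigma$, $B$ and $\varepsilon$, and neither term of the denominator can be reduced by a constant factor. Second, we compute the worst-case exponent itself over the whole polynomial range of variances and deviations. It has a Gaussian regime, a Poisson regime, and a linear regime of slope exactly $\lambda/(B\log_2(x/B))$.

Section 2 fixes the notation. Section 3 contains the inequalities and the matching lower bounds. Section 4 treats ERM.

## §2. Preliminaries

### 2.1 β-Mixing Sequences

**Definition 2.1** For a random sequence $X=(X_i)_{i\in\mathbb Z}$, let $\beta_X(j,k)$ be the total variation distance (the supremum over events) between the joint law of $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+k}$ and the product of their laws. For stationary $X$ we write $\beta_X(k)$.

**Assumption 2.1** The sequence is stationary and $\beta(k)\le\gamma\rho^k$ for all $k\ge1$.

The numbers $\gamma>0$ and $\rho=e^{-\lambda}\in(0,1)$ are fixed throughout. We use the following standard facts (see Yu, 1994; Rio, 2017).

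* **(M1)** If $F$ and $G$ are bounded functions of $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+k}$ respectively, then $|\mathrm{Cov}(F,G)|\le\beta_X(j,k)\operatorname{osc}F\operatorname{osc}G$, where $\operatorname{osc}=\sup-\inf$.
* **(M2)** For stationary $X$, the joint law of $J$ successive blocks at distances at least $k$ is within $(J-1)\beta_X(k)$ of the product of their laws.
* **(M3)** If each $X_i$ is a function of the $i$th terms of countably many independent sequences $U^{(h)}$, then $\beta_X(j,k)\le\sum_h\beta_{U^{(h)}}(j,k)$.
* **(M4)** If $X$ vanishes identically with probability at least $1-p$, then $\beta_X(j,k)\le2p$.

For $0<\sigma\le1$, let $\mathcal P(\sigma)$ be the class of real sequences satisfying Assumption 2.1 with $\mathsf EX_0=0$, $|X_0|\le1$ and $\mathsf EX_0^2\le\sigma^2$. Write

$$S_n=\sum_{i=1}^nX_i,\qquad S_A=\sum_{i\in A}X_i,\qquad v(X)=\sum_{k\in\mathbb Z}\mathrm{Cov}(X_0,X_k),$$

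$$\psi(u)=e^u-1-u,\qquad\Lambda_L(s)=\max_{0\le n\le L}\ln\mathsf Ee^{sS_n}.$$

The function $\Lambda_L$ is convex, and $0\le\Lambda_L(s)\le sL$ for $s\ge0$. Uniformly on $\mathcal P(1)$,

$$\mathsf ES_n^2=nv(X)+O(1),\qquad\mathsf ES_n^4=O(n^2).\tag{2.1}$$

Both estimates follow from (M1); for the second, split each product of four variables at its largest gap.

### 2.2 Separated Sets

The next notion is a variant of the Cantor sets of Merlevède et al. (2009). We use it for both the upper and the lower bound.

**Definition 2.2** Let $d$ be a nondecreasing integer-valued function with $d(2)\ge1$. A finite subset of $\mathbb Z$ is *$d$-separated* if it has at most one point, or if it is the union of nonempty $d$-separated sets $A$ and $C$ with $\min C-\max A\ge d(|A|+|C|)$.

Induction on the number of points gives three properties.

* **(S1)** Subsets and translates of $d$-separated sets are $d$-separated.
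* **(S2)** If $d(j)\le a+bj$ with $a,b\ge0$, then for every $r\ge1$ there is a $d$-separated set with $r$ points and diameter at most $a(r-1)+br\lceil\log_2r\rceil$.
* **(S3)** If $d(j)=j-1$, every $d$-separated set with $r\ge1$ points has diameter at least $r\log_2r-r+1$.

For (S2), join sets of sizes $\lceil r/2\rceil$ and $\lfloor r/2\rfloor$. For (S3), use $r_1\log_2r_1+r_2\log_2r_2\ge r\log_2r-r$ when $r_1+r_2=r$.

## §3. Sharp Bernstein Inequalities

We need five lemmas. The first is a special case of a known moderate deviation principle.

**Lemma 3.1** (Dedecker et al., 2009, Corollary 2) Let $Y_i$ be a fixed bounded centered function of a stationary uniformly ergodic Markov chain, with $v(Y)>0$. If $y_n/\sqrt n\to\infty$ and $y_n/n\to0$, then
$$\ln\mathsf P\{Y_1+\dots+Y_n\ge y_n\}\sim-\frac{y_n^2}{2nv(Y)}.$$

The second concerns short sums. It uses the averaging over arithmetic progressions of Hoeffding (1963), as does the proof of (1.1).

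**Lemma 3.2** Let $X\in\mathcal P(\sigma)$, let $k,L$ be positive integers, and let $0<s(L+k)\le C$. With $C'=8\gamma e^{2C}/(1-\rho)$,
$$\Lambda_L(s)\le\lceil L/k\rceil(\sigma^2+C'\rho^k)\psi(sk).$$

**Proof** Put $u=sk$ and fix $n\le L$. Let $T_j$ be the sum of the first $j$ variables in one residue class modulo $k$ in $[1,n]$. Then $j\le\lceil L/k\rceil$ and $uj\le C$. In the identity
$$e^{uT_{j-1}}=1+\sum_{1\le i<j}(e^{uT_i}-e^{uT_{i-1}}),$$
each summand has oscillation at most $2ue^C$, and so does $e^{u(T_j-T_{j-1})}$. By (M1),
$$\mathrm{Cov}\big(e^{uT_{j-1}},e^{u(T_j-T_{j-1})}\big)\le4u^2e^{2C}\frac{\gamma\rho^k}{1-\rho}\le C'\rho^k\psi(u).$$
Since $\mathsf Ee^{uX_0}\le1+\sigma^2\psi(u)$ and $\mathsf Ee^{uT_{j-1}}\ge1$, we get
$$\mathsf Ee^{uT_j}\le\big[1+(\sigma^2+C'\rho^k)\psi(u)\big]\mathsf Ee^{uT_{j-1}}.$$
Iterate this, and apply Jensen's inequality to the average over the $k$ classes. □

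The critical slope first appears in the third lemma.

**Lemma 3.3** For fixed $c\in(0,1)$, uniformly on $\mathcal P(1)$,
$$\ln\mathsf E\exp(c\lambda S_n/\log_2n)=o(n/\ln n).$$

**Proof** Let $X\in\mathcal P(\sigma)$, and let $u>0$ and the positive integers $k,r$ satisfy
$$r(k+1)+\frac{ur}\lambda\log_2(4r)\le n.\tag{3.1}$$
Take $d(j)=k+\lceil uj/\lambda\rceil$. For $A$ and $C$ as in Definition 2.2, (M1) gives $\mathrm{Cov}(e^{uS_A},e^{uS_C})\le\gamma\rho^k$. Both exponentials have mean at least $1$. By induction, every nonempty $d$-separated set $A$ satisfies
$$\ln\mathsf Ee^{uS_A}\le|A|\sigma^2\psi(u)+(|A|-1)\gamma\rho^k.$$

By (S2) and (3.1), there is a $d$-separated set $K$ with $r$ points and $\operatorname{diam}K+d(r)\le n$. For $1\le j\le n$ put $A_j=(K+j+n\mathbb Z)\cap[1,n]$. This set has $r$ points. It consists of subsets of at most two translates of $K$, at distance at least $d(r)$, so it is $d$-separated. Each point of $[1,n]$ lies in exactly $r$ of the sets $A_j$. Jensen's inequality therefore gives
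$$\ln\mathsf E\exp(urS_n/n)\le r\big(\sigma^2\psi(u)+\gamma\rho^k\big).\tag{3.2}$$

Now choose $\sigma=1$, $k=\lceil\sqrt{\ln n}\rceil$, $r=\lfloor(1-c)n/(k+1)\rfloor$ and $u=c\lambda n/(r\log_2n)$. For large $n$ we have $4r\le n$, so (3.1) holds. Since $u\to0$, the right side of (3.2) is $O(nk/(\ln n)^2+n\rho^k)=o(n/\ln n)$. □

The fourth lemma is the main step of the upper bound. Up to the critical slope, Chernoff's bound holds almost as if blocks of logarithmic length were independent.

**Lemma 3.4** Let $0<\eta\le1/6$. There are $D$ and $m_0$, depending only on $\eta,\gamma,\rho$, with the following property. Suppose that $m\ge m_0$, that $L\ge D\ln m$ is an integer, and that
$$2\le x\le m,\qquad0<s\le\lambda/\log_2x,\qquad sL\le\tfrac14\ln m.$$
Then every $X\in\mathcal P(1)$ satisfies
$$\mathsf P\{S_m\ge x\}\le\Big(1+\frac1m\Big)\exp\Big\{-(1-5\eta)\Big[sx-\Big(\frac mL+4\Big)\Lambda_L(s)\Big]\Big\}.$$

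**Proof** Write $\Lambda=\Lambda_L(s)$, and put
$$t=(1-3\eta)s,\qquad\delta=\frac\Lambda{sL},\qquad D_1=\frac{10}{\eta^2},\qquad y_0=\frac{D_1\ln m}t,$$
$$R_n=S_n-n\delta,\qquad p(y)=\max_{0\le n\le m}\mathsf P\{R_n\ge y\}.$$
Since $t\le\lambda$, we have $y_0\to\infty$ uniformly as $m\to\infty$. All statements below are for large $m$.

*Step 1: Small deviations.* We show that
$$p(y)\le(1+1/m)e^{-ty+2\Lambda}\le me^{-ty},\qquad0\le y\le y_0.\tag{3.3}$$
Let $g_0=\lceil(D_1+4)\ln m/\lambda\rceil$, and choose $D$ so that $\theta=L/(L+g_0)\ge1-\eta$. Fix $n\le m$. For $1\le j\le L+g_0$, let $A_j$ be the set of $i\in[1,n]$ for which the residue of $i+j$ modulo $L+g_0$ is less than $L$. Then $S_n$ is the average of the variables $S_{A_j}/\theta$.

The function $h(w)=(1+t(w-y-n\delta))_+$ is convex, and
$$\mathbf 1\{w\ge y+n\delta\}\le h(w)\le e^{t(w-y-n\delta)}.$$
Hence $\mathsf P\{R_n\ge y\}\le\max_j\mathsf Eh(S_{A_j}/\theta)$.

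Each $A_j$ consists of at most $n/(L+g_0)+2$ intervals of length at most $L$, at distances greater than $g_0$. Also $0\le h(S_{A_j}/\theta)\le1+2\lambda m$. By (M2), making these intervals independent changes the expectation by at most
$$(1+2\lambda m)m\gamma\rho^{g_0}\le m^{-D_1-1}\le e^{-ty}/m.$$
As $t/\theta\le s$, convexity gives $\Lambda_L(t/\theta)\le t\Lambda/(\theta s)=t\delta(L+g_0)\le\Lambda$. For independent intervals, the expectation is therefore at most
$$e^{-t(y+n\delta)+tn\delta+2\Lambda}=e^{-ty+2\Lambda}.$$
This proves the first inequality in (3.3). The second follows from $\Lambda\le\frac14\ln m$.

*Step 2: A recursion.* We show that for $y_0<y\le x$,
$$p(y)\le(1+\gamma)m^2e^{-ty}+m^3\sup p(y_1)p(y_2),\tag{3.4}$$
where the supremum is over
$$\eta y/2\le y_1,y_2\le(1-\eta)y,\qquad y_1+y_2\ge y-2-\eta^2y/\ln x.\tag{3.5}$$
Splitting a deviation at a passage time goes back to Hoffmann-Jørgensen (1974). Here we place the cut where the running maximum grows slowly.

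Suppose $R_n\ge y$. Let $a$ and $b$ be the first indices at which $R$ is at least $\eta y$ and at least $(1-\eta)y$, respectively. The increments of $R$ are at most $1$, so $S_b-S_a\ge(1-2\eta)y-1$.

First suppose $b-a\le2y/\eta^2$. Then $b-a$ is of order $y$. For a fixed pair $(a,b)$, Lemma 3.3 with $c=1-\eta$ bounds the probability of such an increment by
$$\exp\big\{-[(1-\eta)(1-2\eta)-o(1)]\lambda y/\log_2y\big\}\le e^{-ty}.$$
This case contributes at most $m^2e^{-ty}$.

Now suppose $b-a>2y/\eta^2$. Put $R_j^*=\max_{0\le i\le j}R_i$ and $g=\lceil ty/\lambda\rceil\le1+y/\log_2x$. The interval $[a,b-1]$ contains at least $y/(\eta^2g)$ consecutive windows $[j,j+g]$ overlapping only at endpoints, and $R^*$ grows by less than $y$ on it. So one of these windows has $R^*_{j+g}-R^*_j\le\eta^2g$. Set
$$y_1=\lfloor R_j^*\rfloor,\qquad y_2=y-y_1-1-\eta^2g.$$
Since $\eta y\le R_j^*<(1-\eta)y$ and $y$ is large, (3.5) holds. Moreover,
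$$R_j^*\ge y_1,\qquad R_n-R_{j+g}\ge y-R^*_{j+g}\ge y_2.$$
For a fixed pair $(j,y_1)$, (M1) bounds the probability that $R_j^*\ge y_1$ and $R_n-R_{j+g}\ge y_2$ by $mp(y_1)p(y_2)+\gamma e^{-ty}$. There are at most $m^2$ such pairs, and (3.4) follows.

*Step 3: Solving the recursion.* Suppose $y_0<x$. On $[\eta y_0/2,x]$, the function $\omega(y)=1-\eta-\eta\ln y/\ln x$ takes values in $[1-2\eta,1-\eta]$. We claim that on this interval
$$p(y)\le m^{-4}e^{-ty\omega(y)}.\tag{3.6}$$
For $y\le y_0$ this follows from (3.3), because $\eta ty\ge5\ln m$.

Let $y>y_0$, and assume (3.6) on $[\eta y_0/2,(1-\eta)y]$. Under (3.5) we have $1\ge\omega(y_i)\ge\omega(y)+\eta^2/\ln x$. Hence
$$y_1\omega(y_1)+y_2\omega(y_2)\ge\Big(\omega(y)+\frac{\eta^2}{\ln x}\Big)y-2-\frac{\eta^2y}{\ln x}=y\omega(y)-2.$$
By (3.4),
$$p(y)e^{ty\omega(y)}\le(1+\gamma)m^{2-10/\eta}+e^{2\lambda}m^{-5}\le m^{-4}.$$
Induction over the ranges $y\le y_0(1-\eta)^{-i}$ proves (3.6).

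Finally put $y=x-m\delta$, so that $\mathsf P\{S_m\ge x\}\le p(y)$. The square bracket in the lemma equals $sy-4\Lambda$, and we may assume that it is positive. If $y\le y_0$, use (3.3) and $ty-2\Lambda\ge(1-3\eta)(sy-4\Lambda)$. If $y>y_0$, use (3.6) and $(1-2\eta)t\ge(1-5\eta)s$. □

The last lemma shows that the critical slope is attained. We specify a random set through its inclusion probabilities. This device is familiar from Shearer (1985) and from the one-dependent processes of Aaronson et al. (1989).

**Lemma 3.5** Let $w_n=e^{-(\ln n)^2}$. For all large $n$ there is a stationary $\{0,1\}$-valued sequence $W=W^{(n)}$ with $\mathsf P\{W_0=1\}\le w_n$, with $\beta_W(k)\le w_n\rho^k$ for all $k\ge1$, and with
$$\mathsf P\{W_1=\dots=W_n=1\}\ge\exp\{-(1+o(1))\lambda n/\log_2n\}.\tag{3.7}$$

**Proof** Put $L=\lceil(\ln n)^4\rceil$, $N=\lceil n/L\rceil$ and $q=w_n/(2N^2L)$.

*Step 1: A random set.* Take $d(j)=j-1$. For $A\subset[1,N]$, let $F(A)$ be the largest size of a $d$-separated subset of $A$, and put
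$$\nu(A)=q^{|A|}\rho^{LF(A)}.$$
Since $F$ is nondecreasing, $\nu(C)\le q^{|C\setminus A|}\nu(A)$ for $C\supset A$. Consequently,
$$\sum_{C\supset A}(-1)^{|C\setminus A|}\nu(C)\ge\nu(A)\big(2-(1+q)^N\big)\ge0.$$
By Möbius inversion and $\nu(\emptyset)=1$, these sums are the probabilities $\mathsf P\{\Xi=A\}$ of a random set $\Xi\subset[1,N]$ with $\mathsf P\{\Xi\supset A\}=\nu(A)$. Define $U_i=\mathbf 1\{\lceil i/L\rceil\in\Xi\}$ for $i\in\mathbb Z$.

*Step 2: Mixing.* We show that $\beta_U(j,k)\le2Nq\rho^k$. The coefficient vanishes unless $1\le j<j+k\le NL$. In that case put $a=\lceil j/L\rceil$ and $b=\lceil(j+k)/L\rceil$, so that $k\le L(b-a+1)$. If $a=b$, the claim follows from (M4) and $\mathsf P\{\Xi\ne\emptyset\}\le Nq\rho^L$.

Let $a<b$, $A\subset[1,a]$ and $C\subset[b,N]$. Then
$$\min\{F(A)+F(C),\,b-a+1\}\le F(A\cup C)\le F(A)+F(C).$$
The upper bound follows from (S1). For the lower bound, choose separated subsets of $A$ and $C$ whose sizes add up to the minimum; their union is separated. Thus either $\nu(A\cup C)=\nu(A)\nu(C)$, or $F(A\cup C)\ge b-a+1$. In both cases,
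$$0\le\nu(A\cup C)-\nu(A)\nu(C)\le q^{|A|+|C|}\rho^k.$$
The difference is zero when $A=C=\emptyset$. Apply inclusion–exclusion to the joint law of $\Xi\cap[1,a]$ and $\Xi\cap[b,N]$, and to the product of their laws. This gives
$$2\beta_U(j,k)\le\sum_{A,C}2^{|A|+|C|}|\nu(A\cup C)-\nu(A)\nu(C)|\le\big((1+2q)^N-1\big)\rho^k\le4Nq\rho^k.$$

*Step 3: Stationarity.* Let $U^{(h)}$, $h\in\mathbb Z$, be independent copies of $U$, and put $W_i=\max_hU^{(h)}_{i-h}$. Then $W$ is stationary and $\mathsf P\{W_0=1\}\le NLq\le w_n$. By (M3), $\beta_W(k)\le NL\cdot2Nq\rho^k=w_n\rho^k$.

The probability in (3.7) is at least $\nu([1,N])=q^N\rho^{LF([1,N])}$. By (S3), $F([1,N])\le(1+o(1))N/\log_2N$. Since $NL\sim n$, $\ln N\sim\ln n$ and $N\ln(1/q)=O(n/(\ln n)^2)$, we obtain (3.7). □

We can now state the new Bernstein inequality.

**Theorem 3.1** For every $\eta\in(0,1)$ there is $m_0=m_0(\eta,\gamma,\rho)$ with the following property. Let $(z_i)$ satisfy Assumption 2.1. Let $\xi(z_0)$ have mean $\mu$ and variance at most $\sigma^2$, with $|\xi(z_0)-\mu|\le B$ almost surely. Then for all $m\ge m_0$ and $\varepsilon>0$,
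$$\mathsf P\Big\{\Big|\frac1m\sum_{i=1}^m\xi(z_i)-\mu\Big|\ge\varepsilon\Big\}\le2\Big(1+\frac1m\Big)\exp\Big\{-\frac{(1-\eta)\,\lambda m\varepsilon^2}{2\sigma^2\ln m+B\varepsilon\log_2m}\Big\}.\tag{3.8}$$

**Proof** By scaling and symmetry, it suffices to bound $\mathsf P\{S_m\ge x\}$ for $X\in\mathcal P(\sigma)$ and $x=m\varepsilon$. Put $\tau=\log_2m/\lambda$. Inequality (3.8) is trivial unless $\tau\ln2\le x\le m$, which we assume. We may also take $\eta\le1/6$.

Let $k=\lceil\ln m/\lambda\rceil$ and $L=\lceil D'\ln m\rceil$, where the constant $D'\ge D$ is so large that $k/L\le\eta/2$. For $s\le1/\tau$, the quantity $s(L+k)$ is bounded. For large $m$ we also have $k\le\tau$. Lemma 3.2 and the inequality $\psi(u)\le u^2/(2-u)$ on $[0,1]$ give
$$\Big(\frac mL+4\Big)\Lambda_L(s)\le\frac{Gs^2}{2-s\tau},\qquad G=(1+\eta)k(m\sigma^2+C').$$
The value $s=x/(G+x\tau)\le1/\tau$ is admissible in Lemma 3.4, and
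$$sx-\frac{Gs^2}{2-s\tau}=\frac{x^2}{2G+x\tau}.$$
Since $kC'=o(x\tau)$ uniformly, for large $m$ we have
$$2G+x\tau\le(1+2\eta)(2m\sigma^2\ln m+x\log_2m)/\lambda.$$
This proves (3.8) with $(1-5\eta)/(1+2\eta)$ in place of $1-\eta$. As $\eta$ is arbitrary, the theorem follows. □

To describe the exact exponent, define
$$V(\sigma)=\sup_{X\in\mathcal P(\sigma)}v(X),\qquad\kappa(\sigma)=\frac1\lambda\ln\frac e{\sigma^2},\qquad\Psi_\sigma(s)=\frac{V(\sigma)}{\kappa(\sigma)^2}\,\psi(\kappa(\sigma)s),$$
$$I(m,\sigma,x)=\max_{0\le s\le\lambda/\log_2x}\{sx-m\Psi_\sigma(s)\}.\tag{3.9}$$

**Theorem 3.2** Fix $K\ge1$. Let $m^{-K}\le\sigma_m\le1$ and $m^{1/K}\le x_m\le m$, and suppose that $I(m,\sigma_m,x_m)\to\infty$. Then
$$\sup_{X\in\mathcal P(\sigma_m)}\mathsf P\{S_m\ge x_m\}=\exp\{-(1+o(1))\,I(m,\sigma_m,x_m)\},$$
and the same holds for $|S_m|$. Moreover, $V(\sigma)\sim\sigma^2\kappa(\sigma)$ as $\sigma\to0$.

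**Proof** The statement for $|S_m|$ follows from the one for $S_m$ by symmetry. We omit the index $m$ and the arguments of $V$, $\kappa$ and $I$ where no confusion can arise.

*Step 1: The function $V$.* Independent sequences give $V(\sigma)\ge\sigma^2$, and (M1) shows that $V$ is bounded. It is nondecreasing, and scaling gives $V(c\sigma)\ge c^2V(\sigma)$ for $0<c\le1$. Hence it is continuous on $(0,1]$.

Let $s\to0$ and then $L\to\infty$ in Lemma 3.2, with $C=1$. We obtain $V\le k(\sigma^2+C'\rho^k)$ for every $k$. As $\sigma\to0$, the choice $k=\lceil\kappa+\sqrt\kappa\rceil$ gives $\rho^k=o(\sigma^2)$, and so $V\le(1+o(1))\sigma^2\kappa$.

Conversely, let $h=\lfloor\kappa-\sqrt\kappa\rfloor$ and $p=\sigma^2/h$. For independent Bernoulli$(p)$ variables $\zeta_i$, put
$$Y_i=\max_{i-h<j\le i}\zeta_j-\big(1-(1-p)^h\big).\tag{3.10}$$
Then $\beta_Y(k)=0$ for $k\ge h$, while (M3) and (M4) give $\beta_Y(k)\le2\sigma^2=o(\rho^h)$ for $k<h$. For small $\sigma$ we thus have $Y\in\mathcal P(\sigma)$ and $\beta_Y(k)\le\frac12\gamma\rho^k$ for all $k$. Uniformly for $|j|<h$,
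$$\mathrm{Cov}(Y_0,Y_j)=(1-p)^{h+|j|}-(1-p)^{2h}\sim p(h-|j|).$$
Therefore $v(Y)\sim ph^2\sim\sigma^2\kappa$, which proves the last assertion.

For the rest of the proof we may pass to subsequences, so assume $\sigma_m\to\sigma_\infty\in[0,1]$. Let $s_*=\lambda/\log_2x$, and let $s\in(0,s_*]$ attain the maximum in (3.9). The hypotheses give $s=O(1/\ln m)$ and $\kappa=O(\ln m)$. Fix $\eta\in(0,1/6)$.

*Step 2: The upper bound.* Put $s'=s/(1+\eta)$ and $L=\lceil D'\ln m\rceil$, with a large constant $D'\ge D$. We claim that eventually
$$(m/L+4)\Lambda_L(s')\le(1+\eta)m\Psi_\sigma(s')\quad\text{for all }X\in\mathcal P(\sigma).\tag{3.11}$$
If $\sigma_\infty=0$, use Lemma 3.2 with $k=\lceil\kappa+\sqrt\kappa\rceil$, choosing $D'$ so that $k/L\le\eta/2$. Since $s'\kappa$ is bounded, $(\sigma^2+C'\rho^k)\psi(s'k)/k\sim\Psi_\sigma(s')$, and (3.11) follows.

If $\sigma_\infty>0$, use Taylor's formula, the bound $s'L=O(1)$ and (2.1). They give
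$$\Lambda_L(s')\le\tfrac12s'^2(LV+O(1))+O(s'^3L^{3/2})=(1+o(1))LVs'^2/2.$$
This again implies (3.11), because $\Psi_\sigma(s')\ge Vs'^2/2$.

Since $\Psi_\sigma(s')\le\Psi_\sigma(s)/(1+\eta)^2$, Lemma 3.4 yields
$$\mathsf P\{S_m\ge x\}\le2\exp\Big\{-\frac{1-5\eta}{1+\eta}I\Big\}.$$

*Step 3: Splitting the deviation.* Put $u=e^{\kappa s}-1$ and $y=m\Psi_\sigma'(s)=mVu/\kappa$. Then $y\le x$, with equality if $s<s_*$. Hence
$$I=I_1+s_*(x-y),\qquad I_1=sy-m\Psi_\sigma(s)=mV\kappa^{-2}H(u),\tag{3.12}$$
where $H(u)=(1+u)\ln(1+u)-u$. As $u$ is bounded, $y\asymp mVs=o(m)$ and $I_1\asymp sy$. We shall produce the part $y$ of the deviation by a fluctuation spread over the sample, and the part $x-y$ by one run of ones.

Pass to a subsequence on which $y/x$ converges. In this step, suppose that the limit is positive. Then $x=o(m)$ and $I\le sx=O(I_1)$, so $I_1\to\infty$. We construct $Y\in\mathcal P(\sigma)$ with $\beta_Y(k)\le c\gamma\rho^k$, where $c<1$ does not depend on $m$, such that for any $m'\sim m$ we eventually have
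$$\mathsf P\{Y_1+\dots+Y_{m'}\ge(1+\eta)y\}\ge e^{-(1+8\eta)I_1}.\tag{3.13}$$

*Case $\sigma_\infty=0$.* Take $Y$ from (3.10). Then $y\sim mhpu$ and $I_1\sim mpH(u)\asymp mpu^2$. Put $u'=(1+2\eta)u$ and $p'=p(1+u')$. Let $\mathsf Q$ be the law under which the $m'+h-1$ relevant variables $\zeta_j$ have parameter $p'$. Under $\mathsf Q$, the sum in (3.13) has mean
$$m'\big[(1-p)^h-(1-p')^h\big]\sim(1+2\eta)y$$
and variance $O(mh^2p)=o(y^2)$. So the event $E$ in (3.13) has $\mathsf Q(E)\to1$. The relative entropy satisfies
$$\mathrm{KL}(\mathsf Q\|\mathsf P)\le(m'+h-1)\Big[pH(u')+\frac{(pu')^2}{1-p}\Big]\le\big((1+2\eta)^2+o(1)\big)I_1,$$
because $H(u)/u^2$ is decreasing. Now (3.13) follows from the entropy inequality $\mathsf Q(E)\ln(1/\mathsf P(E))\le\mathrm{KL}(\mathsf Q\|\mathsf P)+\ln2$.

*Case $\sigma_\infty>0$.* By Step 1 there is a fixed $X^0\in\mathcal P((1-\eta)\sigma_\infty)$ with $v(X^0)>(1-2\eta)V(\sigma_\infty)$. Cut each edge of $\mathbb Z$ independently with probability $p$. Define $Y$ by using an independent copy of $X^0$ on each resulting interval. The covariance at lag $k$ is multiplied by $(1-p)^k$, so $v(Y)>(1-2\eta)V(\sigma_\infty)$ for a small fixed $p>0$.

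Given the cuts, the laws of $(Y_i)_{i\le0}$ and $(Y_i)_{i\ge k}$ depend on disjoint sets of edges. Their conditional joint law is the product law if there is a cut between $0$ and $k$, and is within $\beta_{X^0}(k)$ of it otherwise. Averaging gives $\beta_Y(k)\le(1-p)^k\gamma\rho^k$.

Also, $Y$ is a bounded function of a stationary uniformly ergodic chain on $[-1,1]^{\mathbb Z}$. This chain shifts its state with probability $1-p$ and otherwise redraws it from the law of $X^0$. Here $I_1\sim y^2/(2mV(\sigma_\infty))$, so Lemma 3.1 gives (3.13).

*Step 4: Adding a run.* Let $Y$ be as in Step 3, or let $Y=0$. Let $n\le m$ be an integer with $n\asymp x$, and let $W=W^{(n)}$ be independent of $Y$. Put
$$w=\mathsf P\{W_0=1\},\qquad b=\frac w{1-w},\qquad a=1-\frac b{\sigma^2},\qquad X_i=W_i+(1-W_i)(aY_i-b).$$
Since $w\le w_n$ decays faster than every power of $m$, we have $b/\sigma^2=o(1/m)$. For large $m$,
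$$|X_i|\le1,\qquad\mathsf EX_i=0,\qquad\mathsf EX_i^2\le b+a\sigma^2=\sigma^2.$$
By (M3), $\beta_X(k)\le(c\gamma+w_n)\rho^k\le\gamma\rho^k$, so $X\in\mathcal P(\sigma)$. Furthermore $X_i\ge Y_i-1/m$. On the event $W_{m-n+1}=\dots=W_m=1$, we therefore have
$$S_m\ge n+\sum_{i=1}^{m-n}Y_i-1,$$
and $S_m=m$ if $n=m$. This event is independent of $Y$, and by Lemma 3.5 it has probability at least $e^{-(1+o(1))s_*n}$.

After a further passage to a subsequence, one of three cases holds.

1. If $y/x\to0$, take $Y=0$ and $n=\min\{m,\lceil x\rceil+1\}$. By (3.12), $s_*n\le(1+o(1))I$.
2. If $x\le(1+\eta)y$, use the sequence $Y$ itself and (3.13) with $m'=m$.
3. If $\lim y/x>0$ and $x>(1+\eta)y$, take $n=\lceil x-y\rceil$ and use (3.13) with $m'=m-n$. Here $n+(1+\eta)y-1\ge x$ for large $m$.

In each case (3.12) gives a member of $\mathcal P(\sigma)$ with $\mathsf P\{S_m\ge x\}\ge e^{-(1+8\eta+o(1))I}$. Letting $\eta\to0$ completes the proof. □

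**Corollary 3.1** (i) Let $a,b,C>0$. Suppose that for all large $m$, all $\sigma$, all $x>0$ and all $X\in\mathcal P(\sigma)$,
$$\mathsf P\{|S_m|\ge x\}\le C\exp\Big\{-\frac{\lambda x^2}{am\sigma^2\ln m+bx\log_2m}\Big\}.$$
Then $a\ge2$ and $b\ge1$.

(ii) The largest number $m^*$ that can replace $m^{(\beta)}$ in (1.1), for all $\xi$, all $\varepsilon$ and all sequences satisfying Assumption 2.1, obeys
$$m^*\sim\frac23\cdot\frac{m\ln(1/\rho)}{\log_2m}.$$

**Proof** For $\sigma^2=1/m$ and $x=m$, we have $I\sim\lambda m/\log_2m$. Theorem 3.2 then gives $b\ge1$ and the upper bound on $m^*$.

For $\sigma^2=m^{-1+3\theta}$ and $x=m^{2\theta}$, with $0<\theta<1/3$, the maximizer in (3.9) is $o(1/\ln m)$. Hence
$$I\sim\frac{x^2}{2mV}\sim\frac{\lambda x^2}{2(1-3\theta)m\sigma^2\ln m}\to\infty.$$
Since $x=o(m\sigma^2)$, this gives $a\ge2(1-3\theta)$ for every such $\theta$.

The lower bound on $m^*$ follows from Theorem 3.1 and $2\sigma^2\ln m+B\varepsilon\log_2m\le3(\sigma^2+B\varepsilon/3)\log_2m$. □

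**Remark 1** For fixed $\sigma$, Theorem 3.2 locates the end of the Gaussian regime at $x_c=\lambda Vm/\log_2m$. The worst-case exponent is asymptotic to $x^2/(2mV)$ for $\sqrt m\ll x\le x_c$, and to $\lambda(x-x_c/2)/\log_2m$ for $x_c\le x\le m$. In particular, for fixed $\varepsilon\in(0,1]$,
$$\sup_{X\in\mathcal P(\sigma)}\mathsf P\{S_m\ge\varepsilon m\}=\rho^{(1+o(1))\,\varepsilon m/\log_2m}.$$

**Remark 2** A single sequence can satisfy (3.7) for all large $n$. Take $W_i=\max_{n\ge n_0}W_i^{(n)}$ with independent $W^{(n)}$. Since $\sum w_n<\infty$, this sequence satisfies Assumption 2.1 when $n_0$ is large, and $\mathsf P\{W_0=1\}$ can be made arbitrarily small.

**Remark 3** The sharp constants are asymptotic, and we have not optimized $m_0$. For an explicit bound with a worse constant, take $n=m\ge2$, $k=\lceil\ln m/\lambda\rceil$ and $u=\varepsilon/(\sigma^2+\varepsilon/3)$ in (3.2). With $r=\lfloor\lambda m/(4\log_2m+2\lambda+6)\rfloor$, this gives
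$$\mathsf P\{|S_m|\ge m\varepsilon\}\le2e^{\gamma r/m}\exp\Big\{\frac{-r\varepsilon^2}{2(\sigma^2+\varepsilon/3)}\Big\},\qquad X\in\mathcal P(\sigma).$$
Our optimality statements concern the full class defined by Assumption 2.1. For uniformly ergodic Markov chains, bounds without logarithms are known (see Paulin, 2015).

## §4. Applications to Learning Theory

Let the observations $(z_i)$ satisfy Assumption 2.1. Let $\mathcal H$ be a hypothesis space and $\ell$ a loss with values in $[0,M]$. Write
$$\mathcal E(f)=\mathsf E\,\ell(f,z_0),\qquad\mathcal E_m(f)=\frac1m\sum_{i=1}^m\ell(f,z_i).$$
We assume that these have minimizers $f_{\mathcal H}$ and $f_{\boldsymbol z}$ over $\mathcal H$, the latter measurable. Let $\mathcal N(\tau)$ be the least size of a $\tau$-net in $\mathcal H$ for the distance $\sup_z|\ell(f,z)-\ell(g,z)|$. We assume that it is finite for every $\tau>0$, as it is for the Hölder balls and Lipschitz losses of Zou et al. (2014).

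**Theorem 4.1** Let $\sigma^2=\sup_{f\in\mathcal H}\mathrm{Var}\,\ell(f,z_0)$ and $\eta\in(0,1)$. For $m\ge m_0(\eta,\gamma,\rho)$ and all $\varepsilon,\tau>0$,
$$\mathsf P\Big\{\sup_{f\in\mathcal H}|\mathcal E(f)-\mathcal E_m(f)|\ge\varepsilon+2\tau\Big\}\le2\Big(1+\frac1m\Big)\mathcal N(\tau)\exp\Big\{-\frac{(1-\eta)\lambda m\varepsilon^2}{2\sigma^2\ln m+M\varepsilon\log_2m}\Big\}.$$

**Proof** Moving $f$ to a nearest point of the net changes $\mathcal E(f)-\mathcal E_m(f)$ by at most $2\tau$. Apply Theorem 3.1 with $B=M$ to each point of the net. □

For the excess risk, we obtain the exact worst-case exponent.

**Theorem 4.2** For $0<\varepsilon<M$,
$$\limsup_{m\to\infty}\frac{\log_2m}m\ln\mathsf P\{\mathcal E(f_{\boldsymbol z})-\mathcal E(f_{\mathcal H})\ge\varepsilon\}\le-\frac{\lambda\varepsilon}{M+\varepsilon}.$$
No larger constant can replace $\lambda\varepsilon/(M+\varepsilon)$ for all such learning problems, even if $\mathcal H$ is required to have two elements.

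**Proof** Fix $0<\tau<\varepsilon/2$. On the event in question, some point $f$ of a minimal $\tau$-net satisfies
$$\Delta:=\mathcal E(f)-\mathcal E(f_{\mathcal H})\ge\varepsilon-\tau,\qquad\mathcal E_m(f)\le\mathcal E_m(f_{\mathcal H})+\tau.$$
For each fixed net point with $\Delta\ge\varepsilon-\tau$, the sequence
$$X_i=\frac{\ell(f_{\mathcal H},z_i)-\ell(f,z_i)+\Delta}{M+\Delta}$$
belongs to $\mathcal P(1)$. The second inequality above implies
$$S_m\ge m\,\frac{\Delta-\tau}{M+\Delta}\ge m\,\frac{\varepsilon-2\tau}{M+\varepsilon}.$$
Apply Lemma 3.3 and a union bound over the net. Letting $c\to1$ and $\tau\to0$ proves the upper bound.

For optimality, fix $\varepsilon'\in(\varepsilon,M)$ and let $z_i=W_i$ be the sequence of Remark 2. Take $\mathcal H=\{f_0,f_1\}$ with $\ell(f_0,z)=Mz$ and $\ell(f_1,z)=\varepsilon'(1-z)$. If $\mathsf P\{W_0=1\}$ is small enough, then $\mathcal E(f_1)-\mathcal E(f_0)\ge\varepsilon$. ERM selects $f_1$ whenever the first $\lfloor m\varepsilon'/(M+\varepsilon')\rfloor+1$ observations all equal $1$. By (3.7), this has probability at least
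$$\exp\Big\{-(1+o(1))\frac{\lambda\varepsilon'}{M+\varepsilon'}\cdot\frac m{\log_2m}\Big\}.$$
Since $\varepsilon'$ can be arbitrarily close to $\varepsilon$, the proof is complete. □
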